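\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Env}{\operatorname{Env}}
\newcommand{\err}{\operatorname{err}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Rates for Smooth Vector Field Reconstruction\\ from Noisy ODE in High Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ solutions of $y'=f(y)$ in $\R^D$ at $m$ equispaced times, with Gaussian noise of level $\sigma$. The initial values follow an unknown $(a,b)$-standard distribution, and $f$ is to be estimated at a point of the envelope of the solutions. For Lipschitz fields, Henneuse (2025) found the minimax rate up to a logarithmic factor, and left smoother fields as an open problem. We show that, for every H\"older exponent $\beta\ge1$, the minimax risk is of exact order
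\[
\max\left(N^{-\frac{\beta}{2\beta+3+b}},\ N^{-\frac1{2+b}},\ n^{-\frac1b},\ m^{-\beta}\right),\qquad N=\frac{nm}{\sigma^2D}\ge1 .
\]
For $\beta=1$ this removes the logarithmic gap. In general, smoothness improves the exponent of $N$ up to $\beta^*=1+3/b$ and no further. For $\beta\ne\beta^*$ the constants do not depend on $D$, and the rate is attained at a computational cost linear in $D$. At $\beta=\beta^*$ the rate holds for each fixed $D$, and we determine the logarithmic factor that appears when $D$ is large. The estimator averages each temporal frequency of the trajectories over its own neighborhood of initial values. A variant adapts to $\beta$ and $b$ and attains the rate in sup norm, up to logarithms.
\end{abstract}

\section*{Introduction}
Many experiments follow several copies of one system over time in order to learn the law of motion that they share. When this law is an autonomous Ordinary Differential Equation (ODE)
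\begin{equation}\label{eq:ODE}
y'=f(y),\qquad f:\R^D\to\R^D,
\end{equation}
the statistical question is how accurately $f$ can be recovered, given the number of trajectories, the sampling frequency, the noise level and the dimension.

The parametric case is classical \citep{RH}, and many flexible algorithms are available \citep[e.g.][]{Brunton,Lahouel}. The nonparametric minimax theory is recent. For $\beta$-smooth fields and trajectories that cover a $D$-dimensional domain, \citet{Schotz} and \citet{SS} obtain the exponent $\beta/(2\beta+2+D)$ in the total number of observations, under a suitably balanced design. \citet{Yi} treat time-dependent fields, noiseless trajectories and an integrated loss, again with a full-dimensional initial density.

Our starting point is the model of \citet{Henneuse}, which needs no such coverage. One observes $n$ trajectories at $m$ times. The law of the initial values is only assumed to give mass at least of order $R^b$ to balls of radius $R$ centered on its support. For Lipschitz $f$, Theorems 1 and 2 of that paper bound the pointwise minimax risk from above by a multiple of
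\begin{equation}\label{eq:old}
\max\left((nm)^{-\frac1{5+b}},\ \left(\ln(n)/n\right)^{\frac1b},\ m^{-1}\right),
\end{equation}
and from below by a multiple of the same expression without the logarithm. The constants depend on $D$. To our knowledge, these are the best known bounds in this model. That paper closes with two problems: to exploit higher smoothness when the trajectories lie on a low-dimensional structure, and to do so without the cost of local polynomials in $D$ variables.

The results above, together with those on regression on manifolds \citep{BL}, suggest the rate $\max((nm)^{-\beta/(2\beta+3+b)},n^{-\beta/b},m^{-\beta})$. However, a bound on the mass of balls does not make local polynomial fits stable, as \citet{BK} stress for density estimation on singular domains. We show that this guess is wrong for every $\beta>1$, and we find the correct rate.\\

\noindent\textbf{Contributions.}
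\begin{itemize}
\item We determine the pointwise minimax rate, up to constants, for all $\beta\ge1$ and $b>0$. For $\beta=1$, the logarithm in \eqref{eq:old} disappears. The exponent $\beta/(2\beta+3+b)$ is attainable, without any regularity of the support, exactly when $\beta\le1+3/b$.
\item For $\beta\ne1+3/b$, we also find the exact dependence on $D$ and on the noise level, and our estimator has a cost linear in $D$. This answers both problems of \citet{Henneuse}.
\item For $\beta=1+3/b$, we identify a logarithmic factor that is absent in fixed dimension and unavoidable in high dimension.
\item We show that the rate is unchanged on Lipschitz surfaces. We also give an adaptive estimator that attains it in sup norm, up to logarithms.
\end{itemize}
\textbf{Organization.} Section \ref{sec:frame} presents the model and the estimator. Section \ref{sec:main} contains the upper and lower bounds, and Section \ref{sec:geom} their geometric consequences. All proofs, and the sup-norm result, are in the Appendix.

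\section{Framework and method}\label{sec:frame}
\subsection{Framework}
\textbf{Assumption on the vector field.} Let $D\ge2$, $\beta\ge1$, $q=\lceil\beta\rceil$ and $L,M>0$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of multilinear maps. The class $\mathcal H=\mathcal H(\beta,L,M)$ consists of the $q-1$ times differentiable fields such that, for all $y,y'\in\R^D$,
\[
\|f(y)\|\le M,\qquad\|\nabla^rf(y)\|\le L\quad(1\le r<q),\qquad\|\nabla^{q-1}f(y)-\nabla^{q-1}f(y')\|\le L\|y-y'\|^{\beta-q+1}.
\]
These fields are $L$-Lipschitz, and $\mathcal H(1,L,M)$ is the class of \citet{Henneuse}. The solution of \eqref{eq:ODE} started at $z$ is denoted by $y_z(t)=\phi(z,t)$.\\

\noindent\textbf{Assumption on the initial values.} For $a,b>0$, let $\mathcal P(a,b)$ be the set of $(a,b)$-standard distributions. These are the laws $\mu$ whose support $\cX$ satisfies
\[
\mu(B_2(z,R))\ge\min(aR^b,1)\qquad\text{for all }z\in\cX,\ R>0,
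\]
where $B_2(z,R)$ is the closed Euclidean ball. We put $a_1=\min(a,1)$.\\

\noindent\textbf{Regression setting.} Let $t_j=jT/m$. We observe independent points $X_1,\dots,X_n$ of law $\mu$, and
\[
Y_{i,j}=\phi(X_i,t_j)+\sigma\varepsilon_{i,j},\qquad1\le i\le n,\quad1\le j\le m.
\]
The $\varepsilon_{i,j}$ are independent $\mathcal N(0,I_D)$ vectors, independent of the $X_i$. We assume throughout that
\[
N:=\frac{nm}{\sigma^2D}\ge1 .
\]

\noindent\textbf{Goal.} We estimate $f$ on the envelope $\Env_f(\cX,T)=\phi(\cX\times[0,T])$. The risk of an estimator is
\[
\mathcal R(\hat f)=\sup_{f\in\mathcal H,\ \mu\in\mathcal P(a,b)}\ \sup_{x\in\Env_f(\cX,T)}\E\|\hat f(x)-f(x)\| .
\]
Set $\beta^*=1+3/b$ and
\[
\rho=\max\left(N^{-\frac{\beta}{2\beta+3+b}},\,N^{-\frac1{2+b}},\,n^{-\frac1b},\,m^{-\beta}\right),\qquad
\rho_{\log}=\max\left(\rho,\left(\frac{\ln^{b+1}(eN)}{N}\right)^{\frac1{2+b}}\right).
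\]
Unless stated otherwise, positive constants $c,C,C_1,\dots$ depend only on $\beta,L,M,a,b$ and $T$. In particular they do not depend on $n,m,\sigma$ or $D$. The values of $c$ and $C$ may change from line to line.

\subsection{Estimator}
We first split trajectories into temporal frequencies. For $k\ge0$ with $2^k(q+1)\le m$, cut $[0,T]$ into $2^k$ intervals of equal length, closed on the right and, except for the first, open on the left. We call them the intervals of level $k$. Each contains at least $q+1$ of the times $t_j$. Given values $u(t_1),\dots,u(t_m)$, let $\Pi_ku$ be their least squares fit, coordinate by coordinate, by a function that is a polynomial of degree at most $q$ on each of these intervals. Put
\[
\Delta_k=\Pi_k-\Pi_{k-1},\qquad\Pi_{-1}=0.
\]
Derivatives of such functions are taken piecewise. A fit is determined by its values at the $t_j$, and the spaces of fits are nested. The $\Delta_k$ are therefore orthogonal projections of $\R^m$ with mutually orthogonal ranges. This is a discrete form of the multiwavelets of \citet{Alpert}.

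As in \citet{Henneuse}, we split the sample, use an estimated flow to locate $x$, and differentiate in time. Ties are broken by a fixed rule.

\begin{itemize}
\item\textbf{Step 1 (Multilevel Flow Estimation).} Take a batch $\cB$ of $\nu\ge1$ trajectories and an accuracy $\eta\le1$ with $m\eta^{1/\beta}\ge q+1$. Define
\[
K=\left\lfloor\frac{\log_2(1/\eta)}\beta\right\rfloor,\qquad\theta=\frac{\beta+2}{b+1},\qquad\gamma=\theta-\beta+1=3-b\theta=\frac{b(\beta^*-\beta)}{b+1},\qquad S=\sum_{k=0}^K2^{k\gamma},
\]
and the radii
\[
\delta_k=\eta\max\left(1,2^{k\theta}/S\right),\qquad0\le k\le K .
\]
Note that $\eta\le\delta_k\le\eta2^{k(\beta-1)}\le1$. We say that $z$ is \emph{covered} by $(\cB,\eta)$ if each ball $B_2(z,\delta_k)$ contains at least $a_1\nu\delta_k^b/2$ initial values of the batch. In that case, let $\bar Y_k$ be the average of the noisy trajectories of $\cB$ that start in $B_2(z,\delta_k)$, and set
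\[
\hat\phi_{\cB,\eta}(z,\cdot)=\sum_{k=0}^K\Delta_k\bar Y_k .
\]
If $z$ is not covered, set $\hat\phi_{\cB,\eta}(z,\cdot)=0$.

\item\textbf{Step 2 (Localization).} Let $\bar\rho$ be the target rate: $\rho$ if $\beta\ne\beta^*$, and $\rho_{\log}$ if $\beta=\beta^*$. Put
\[
c_b=\frac{1-2^{-b/2}}4,\qquad A=\max\left(c_b^{-1/b},(q+1)^\beta\right),\qquad\eta_l=2^lA\bar\rho .
\]
If $\eta_0>1$, return $\hat f(x)=0$. Otherwise let $\bar l$ be the largest $l$ with $\eta_l\le1$. Reserve disjoint batches $\cB_l,\cB_l'$, $0\le l\le\bar l$, of size $\nu_l=\lfloor c_bn2^{-lb/2}\rfloor$. At least $n/2$ trajectories remain, and $Z$ denotes their initial values. With $\mathcal T=\{0,T\eta_0,2T\eta_0,\dots\}\cap[0,T]$, start from the set of candidates
\[
\cC_{\bar l}=\{(z,t)\in Z\times\mathcal T:\ \|z-x\|\le MT+1\}.
\]
If it is empty, return $0$. Otherwise, for $l=\bar l,\dots,1$, do the following, where $\Lambda$ is the constant given in \eqref{eq:Lambda}.
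\begin{enumerate}
\item[(a)] Pick $(z^\circ,t^\circ)\in\cC_l$ with $t^\circ$ maximal. Let $\hat v=\partial_t\hat\phi_{\cB_l',\eta_l}(z^\circ,\cdot)$ and, for $\zeta=(z,t)\in\cC_l$,
\begin{equation}\label{eq:p}
p(\zeta)=z+\int_0^t\hat v(t^\circ-s)\,ds .
\end{equation}
\item[(b)] Put $\operatorname{dist}_l(\zeta,\zeta')=\|p(\zeta)-p(\zeta')\|+\Lambda\eta_l|t-t'|^{1/2}$. Choose greedily a maximal subset of $\cC_l$ whose elements are at mutual distance greater than $\eta_l$. Call these elements \emph{representatives}, and attach each candidate to a representative within distance $\eta_l$.
\item[(c)] Accept a representative $(z,t)$ if $z$ is covered by $(\cB_l,\eta_l)$ and $\|\hat\phi_{\cB_l,\eta_l}(z,t)-x\|\le\Lambda\eta_l/4$. Let $\cC_{l-1}$ be the set of candidates attached to accepted representatives. If none is accepted, let $\cC_{l-1}=\cC_l$.
\end{enumerate}

\item\textbf{Step 3 (Vector Field Reconstruction).} Pick $\hat\zeta=(\hat z,\hat t)\in\cC_0$. Let $\hat l$ be the smallest $l\in\{0,\dots,\bar l\}$ such that $\hat z$ is covered by $(\cB_0,\eta_l)$. Return
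\[
\hat f(x)=\partial_t\hat\phi_{\cB_0,\eta_{\hat l}}(\hat z,\hat t),
\]
or $0$ if there is no such $l$.
\end{itemize}

\noindent\textbf{Remark 1.} Step 1 uses only plain averages in space, yet it benefits from smoothness. Indeed, the level-$k$ part of the velocity is Lipschitz in the initial value with a constant of order $2^{-k(\beta-1)}$ (Lemma \ref{lem:mixed}). The high frequencies, which are the noisiest, can thus be averaged over many more trajectories. The radii are allocated as sample sizes are in multilevel Monte Carlo \citep{Heinrich,Giles}.

Step 2 avoids a union bound over all candidates, which would cost a logarithm. It borrows the elimination rounds of \citet{EMM} and the local nets of \citet{LeCam}. The ODE enters through the fact that all surviving candidates follow nearly the same backward orbit, so that $e^{CD}$ representatives suffice in each round. Finally, the procedure only computes linear combinations and norms of vectors of $\R^D$. Its cost is at most $D$ times a polynomial in $n$ and $m$.

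\section{Main Results}\label{sec:main}
The following bounds are non-asymptotic.

\begin{thm}\label{thm:upper}
Let $\beta\ge1$ and $a,b>0$.
\begin{enumerate}
\item[(i)] If $\beta\ne\beta^*$, the estimator above satisfies
\[
\mathcal R(\hat f)\le C\rho=C\max\left(\left(\frac{\sigma^2D}{nm}\right)^{\frac\beta{2\beta+3+b}},\left(\frac{\sigma^2D}{nm}\right)^{\frac1{2+b}},\left(\frac1n\right)^{\frac1b},\frac1{m^\beta}\right).
\]
\item[(ii)] If $\beta=\beta^*$, it satisfies $\mathcal R(\hat f)\le C\rho_{\log}$.
\item[(iii)] If $\beta=\beta^*$, take $\bar\rho=\rho$ and replace Step 1 by the variant of Lemma \ref{lem:critical}. Then $\mathcal R(\hat f)\le C_D\,\rho$, where $C_D$ also depends on $D$.
\end{enumerate}
\end{thm}

For $\beta=1$ the second term is dominated by the first, and we obtain \eqref{eq:old} without its logarithm. For $\beta>1$, the three regimes named by \citet{Henneuse} respond differently to smoothness.
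\begin{itemize}
\item In the \emph{trajectory-rich} regime, the rate is $m^{-\beta}$ and all the smoothness is useful.
\item In the \emph{time-rich} regime, the rate is $n^{-1/b}$ for every $\beta$.
\item The \emph{balanced} regime splits in two. For $\beta<\beta^*$, the rate is $N^{-\beta/(2\beta+3+b)}$. This is the exponent of \citet{Schotz} with $b+1$ in place of $D$. For $\beta>\beta^*$, the rate saturates at $N^{-1/(2+b)}$.
\end{itemize}
For example, let $b=1$ and $n=m$, with $D$ and $\sigma$ fixed. Then \eqref{eq:old} is $n^{-1/3}$, whereas $\rho$ is of order $n^{-1/2}$ for $\beta=2$ and $n^{-2/3}$ for all $\beta\ge4$. None of the four terms can be improved.

\begin{thm}\label{thm:lower}
For all $\beta\ge1$ and $a,b>0$, we have $\inf_{\hat f}\mathcal R(\hat f)\ge c\rho$, where the infimum runs over all estimators. If $\beta=\beta^*$, we also have
\[
\inf_{\hat f}\mathcal R(\hat f)\ge c\left(\frac{\min(D,\ln(eN))^{b+1}}N\right)^{\frac1{2+b}} .
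\]
\end{thm}

Thus the minimax risk is of order $\rho$ for every $\beta$ in fixed dimension, and uniformly in $D$ when $\beta\ne\beta^*$. When $\beta=\beta^*$ and $D\ge\ln(eN)$, it is of order $\rho_{\log}$.\\

\noindent\textbf{Remark 2.} The two terms that do not involve $\beta$ have a common cause. A standard distribution may lie in a hyperplane, except for a mass of order $h^b$ at distance $h$ from it. A field proportional to the sine of the normal coordinate is analytic and has size $h$ on this exceptional part. Only about $nh^b$ trajectories carry information on it.\\

\noindent\textbf{Remark 3.} The estimator of Theorem \ref{thm:upper} is tuned with the parameters of the model. In Appendix \ref{sec:sup} we give one that needs only $\sigma$ and an upper bound on $\beta$. It attains $\rho$ up to logarithms, uniformly over the envelope.

\section{Geometric corollaries}\label{sec:geom}
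We now take $b=d$ to be an integer and restrict the class of initial distributions. In this section the constants depend on the parameters of that class instead of $a$. The constants in the upper bounds also depend on $D$ when $\beta=1+3/d$. The first corollary strengthens Corollary 1 of \citet{Henneuse}.

\begin{crl}\label{cor:reach}
Let $\mu$ range over the laws carried by a compact $d$-dimensional submanifold without boundary, of reach at least $\tau>0$, with a density at least $g_0>0$ on it. Then the minimax risk is at most $C\rho$, with $b=d$.
\end{crl}

We do not claim that this bound is sharp for $\beta>1$, since positive reach gives more than standardness. It is sharp on Lipschitz surfaces, so saturation does not require atoms or very uneven mass.

\begin{crl}\label{cor:lip}
Let $D\ge d+2$. Let $\mu$ range over the images of the uniform law on $[0,1]^d$ by maps $\Psi:[0,1]^d\to\R^D$ such that $\|w-w'\|\le\|\Psi(w)-\Psi(w')\|\le2\|w-w'\|$ for all $w,w'$. Then the minimax risk lies between $c\rho$ and $C\rho$, with $b=d$.
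\end{crl}

\section{Conclusion and perspectives}
Under the $(a,b)$-standard assumption alone, the pointwise minimax rate is now known for every H\"older exponent $\beta\ge1$. Smoothness is worth exploiting even when the support is too irregular for local polynomials, because it can be used along the trajectories.

Three questions remain. At $\beta=\beta^*$, our bounds do not determine the dependence on $D$ when $1\ll D\ll\ln N$. We have not determined the exact logarithmic factors for the sup norm or for adaptation. Finally, one may ask how the threshold $\beta^*$ moves when the support has regularity between Lipschitz and $C^\beta$.

\appendix
\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:reach}}
We use three lemmas, proved in Appendix \ref{sec:lemmas}. Put $\kappa=\max(b,(b+3)/\beta)$, so that the larger of the first two terms of $\rho$ is $N^{-1/(2+\kappa)}$. Let
\[
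\Gamma(\eta)=\eta^{-\kappa}\quad\text{if }\beta\ne\beta^*,\qquad\Gamma(\eta)=\eta^{-b}\ln^{b+1}(e/\eta)\quad\text{if }\beta=\beta^* .
\]

\begin{lmm}\label{lem:flow}
Let $\cB,\nu,\eta$ be as in Step 1, and fix $z\in\cX$.
\begin{enumerate}
\item[(i)] The probability that $z$ is not covered is at most $C(\nu\eta^b)^{-4/b}$.
\item[(ii)] Condition on initial values for which $z$ is covered. For $r\in\{0,1\}$ and $t\in[0,T]$, the error $\partial_t^r(\hat\phi_{\cB,\eta}-\phi)(z,t)$ is Gaussian. Its mean has norm at most $C\eta$, and its covariance is $s^2I_D$ with $s^2\le C\sigma^2\Gamma(\eta)/(\nu m)$.
\end{enumerate}
\end{lmm}

\begin{lmm}\label{lem:critical}
Let $\beta=\beta^*$. The radii and averaging weights of Step 1 can be modified so that Lemma \ref{lem:flow} holds with $\Gamma(\eta)=\eta^{-b}$ and with constants that also depend on $D$.
\end{lmm}

The third lemma is deterministic. For $\zeta=(z,t)$, write $\err(\zeta)=\|\phi(\zeta)-x\|$.

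\begin{lmm}\label{lem:group}
Let $\cC\subset\R^D\times[0,T]$ be a finite set on which $\err\le R$, and let $(z^\circ,t^\circ)\in\cC$ have maximal time. Suppose that $\|\hat v-y_{z^\circ}'\|_{L^2[0,T]}\le R$, and define $p$ by \eqref{eq:p}. Then, for all $\zeta=(z,t)$ and $\zeta'=(z',t')$ in $\cC$,
\[
\|p(\zeta)-x\|\le C_2R,\qquad\|\phi(\zeta)-\phi(\zeta')\|\le C_2\left(\|p(\zeta)-p(\zeta')\|+R|t-t'|^{1/2}\right),
\]
where $C_2$ depends only on $L$ and $T$.
\end{lmm}

We prove the three parts of Theorem \ref{thm:upper} together. In part (iii), Lemma \ref{lem:critical} replaces Lemma \ref{lem:flow} and constants may depend on $D$. It suffices to bound the risk by $C\eta_0$. This is clear if $\eta_0>1$, so assume $\eta_0\le1$.\\

\noindent\textbf{Calibration.} For $l\le\bar l$ we have $c_bn2^{-lb/2}\ge c_bn\eta_0^b\ge1$. Hence $\nu_l\ge c_bn2^{-lb/2}/2$ and $\nu_l\eta_l^b\ge2^{lb/2}/2$. Also $m\eta_l^{1/\beta}\ge q+1$. The choice of $\bar\rho$ gives $\Gamma(\eta_0)\le N\eta_0^2$; in part (ii) we use $\eta_0\ge1/N$ for this. Moreover $\Gamma(\eta_l)\le2^{-lb}\Gamma(\eta_0)$. So, for a batch of size at least $\nu_l$ used at accuracy $\eta_l$, Lemma \ref{lem:flow} yields
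\begin{equation}\label{eq:calib}
\Prob(z\text{ is not covered})\le C4^{-l},\qquad\|\text{mean}\|\le C_1\eta_l,\qquad s\sqrt D\le C_1\eta_0=C_12^{-l}\eta_l .
\end{equation}
Neither $C_1$ nor $C_2$ depends on $\Lambda$, and we set
\begin{equation}\label{eq:Lambda}
\Lambda=\max\left(4\left(e^{LT}+MT+C_2+2C_1\right),\ 2C_1\sqrt T\right).
\end{equation}

Write $x=\phi(\tilde x,\tilde t)$ with $\tilde x\in\cX$ and $\tilde t\in[0,T]$. Let $z^*\in Z$ be nearest to $\tilde x$, let $t^*\in\mathcal T$ be nearest to $\tilde t$, and put $\zeta^*=(z^*,t^*)$. By standardness,
\begin{equation}\label{eq:nn}
\Prob(\|z^*-\tilde x\|>\eta_l)\le\exp(-a_1n\eta_l^b/2)\le\exp(-a_12^{lb}/2)\le C4^{-l}.
\end{equation}
Consider the events
\[
E_l=\{\zeta^*\in\cC_l\ \text{ and }\ \err\le\Lambda\eta_l\text{ on }\cC_l\}.
\]
On $\cC_{\bar l}$ we always have $\err\le2MT+1\le\Lambda\eta_{\bar l}$, because $\eta_{\bar l}>1/2$. Also $\zeta^*\in\cC_{\bar l}$ as soon as $\|z^*-\tilde x\|\le1$. Thus $\Prob(E_{\bar l}^c)\le C4^{-\bar l}$.\\

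\noindent\textbf{One round of elimination.} We claim that $\Prob(E_l\setminus E_{l-1})\le C4^{-l}$ for $1\le l\le\bar l$. Consider four conditions:
\begin{enumerate}
\item[(1)] $\|z^*-\tilde x\|\le\eta_l$;
\item[(2)] $\|\hat v-y'_{z^\circ}\|_{L^2[0,T]}\le\Lambda\eta_l$;
\item[(3)] the initial value of the representative of $\zeta^*$ is covered by $(\cB_l,\eta_l)$;
\item[(4)] every representative $\zeta$ with covered initial value satisfies $\|\hat\phi_{\cB_l,\eta_l}(\zeta)-\phi(\zeta)\|\le2C_1\eta_l$.
\end{enumerate}
Suppose that $E_l$ and (1)--(4) hold. By Lemma \ref{lem:group} with $R=\Lambda\eta_l$, the values of $\phi$ at a candidate and at its representative differ by at most $C_2\eta_l$. By Gr\"onwall's lemma, $\err(\zeta^*)\le(e^{LT}+MT)\eta_l$. The representative of $\zeta^*$ is therefore accepted, by \eqref{eq:Lambda}. Every retained candidate satisfies
\[
\err\le(\Lambda/4+2C_1+C_2)\eta_l\le\Lambda\eta_{l-1}.
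\]
Hence $E_{l-1}$ holds.

It remains to bound the probability, on $E_l$, that one of the conditions fails. For (1), use \eqref{eq:nn}. The set $\cC_l$, the point $\zeta^*$ and the event $E_l$ depend only on $Z$ and on the batches of index greater than $l$. The representatives depend in addition on $\cB'_l$, but not on $\cB_l$. We may thus apply \eqref{eq:calib} conditionally.

If $z^\circ$ is covered by $(\cB_l',\eta_l)$, the mean of $\hat v-y'_{z^\circ}$ has $L^2$ norm at most $C_1\sqrt T\eta_l$. The centered part has expected squared $L^2$ norm at most $TC_1^24^{-l}\eta_l^2$. By Markov's inequality and the first bound in \eqref{eq:calib}, condition (2) fails with probability at most $C4^{-l}$. So does (3).

Now assume $E_l$ and (2). Cut $[0,T]$ into at most $1+4\Lambda^2T$ intervals of length at most $(2\Lambda)^{-2}$. For representatives whose times lie in one interval, the points $p(\zeta)$ are $\eta_l/2$-separated. By Lemma \ref{lem:group} they lie in $B_2(x,C_2\Lambda\eta_l)$. Comparing volumes, the number of representatives is at most
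\[
(1+4\Lambda^2T)(1+4C_2\Lambda)^D\le e^{C_3D}.
\]
For $\xi\sim\mathcal N(0,I_D)$ we have $\E e^{\|\xi\|^2/4}=2^{D/2}$, so $\Prob(\|\xi\|^2>4^lD)\le e^{D(1-4^{l-1})}$. By \eqref{eq:calib} and a union bound, (4) fails with conditional probability at most
\[
\min\left(1,e^{D(C_3+1-4^{l-1})}\right)\le e^{C_3+1-4^{l-1}}\le C4^{-l}.
\]
This proves the claim.\\

\noindent\textbf{Conclusion.} Summing over rounds gives $\Prob(E_l^c)\le C4^{-l}$ for all $l\le\bar l$. The event $\cC_{\bar l}=\emptyset$ contributes at most $CM4^{-\bar l}\le C\eta_0$ to the risk, and the expectations below are restricted to its complement. Since $\hat\zeta\in\cC_0\subset\cC_l$ for every $l$,
\[
\E[\err(\hat\zeta)]\le\Lambda\eta_0+\sum_{l<\bar l}\Lambda\eta_{l+1}\Prob(E_l^c)\le C\eta_0 .
\]
The batch $\cB_0$ is independent of $\hat\zeta$, and its size is at least $\nu_l$ for every $l$. Given $\hat\zeta$, the index $\hat l$ depends only on the initial values of $\cB_0$. By \eqref{eq:calib}, it equals $l$ with probability at most $C4^{-l}$, and it is undefined with probability at most $C4^{-\bar l}$. Since $\partial_t\phi=f\circ\phi$,
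\[
\E\|\hat f(x)-f(\phi(\hat\zeta))\|\le\sum_{l\le\bar l}2C_1\eta_l\cdot C4^{-l}+CM4^{-\bar l}\le C\eta_0 .
\]
Finally $\|f(\phi(\hat\zeta))-f(x)\|\le L\err(\hat\zeta)$, and Theorem \ref{thm:upper} follows.\qed\\

\noindent\textbf{Proof of Corollary \ref{cor:reach}.} The proof of Theorem \ref{thm:upper} uses standardness only through the bound $\mu(B_2(z,R))\ge a_1R^b$ for $R\le1$. By \citet[Lemma 5.3]{NSW}, for $z\in\cX$ and $R<\tau/2$, the $d$-dimensional volume of $\cX\cap B_2(z,R)$ is at least $(1-R^2/(4\tau^2))^{d/2}$ times that of a $d$-dimensional ball of radius $R$. The required bound follows, with $b=d$ and $a_1$ depending on $d,\tau,g_0$.\qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:lip}}
We use Assouad's method \citep[see][]{Yu} in the following form. Let $e_1,\dots,e_D$ be the canonical basis. For $I\subset\{1,\dots,D\}$, let $U_I$ be the set of unit vectors $|I|^{-1/2}\sum_{i\in I}\pm e_i$.

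\begin{lmm}\label{lem:assouad}
Fix $\mu$, a point $x\in\cX$, and $I$ with $|I|\ge D/3$. Suppose that fields $f_u\in\mathcal H$, $u\in U_I$, and their flows satisfy
\[
f_u(x)=v_0+\omega u,\qquad\phi_u(z,t)=z+tv_0+g(z,t)u\quad\text{on }\cX\times[0,T],
\]
where $v_0\in\R^D$, $\omega>0$ and the real function $g$ do not depend on $u$. Suppose also that
\[
\textup{(A)}\quad\frac Nm\sum_{j=1}^m\int g(z,t_j)^2\,d\mu(z)\le\frac1{12}\qquad\text{or}\qquad\textup{(B)}\quad n\,\mu\{z:g(z,\cdot)\not\equiv0\}\le\frac12 .
\]
Then every estimator satisfies $\max_u\E_u\|\hat f(x)-f_u(x)\|\ge\omega/4$.
\end{lmm}

\begin{proof}
Let $u$ and $u'$ differ in one sign, so that $\|u-u'\|^2\le12/D$. The Kullback--Leibler divergence between the two laws of the data is $n\|u-u'\|^2(2\sigma^2)^{-1}\sum_j\int g(z,t_j)^2d\mu(z)$. Under (A) it is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Under (B) the same bound holds, since the two data sets can be coupled to agree unless some $g(X_i,\cdot)$ is nonzero.

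Estimate the signs of $u$ by those of $\hat f(x)-v_0$, and let $W$ be the fraction of errors. For uniform $u$, each sign is wrong with probability at least $1/4$. We conclude with $\|\hat f(x)-f_u(x)\|\ge\omega\sqrt W\ge\omega W$.
\end{proof}

A point $x\in\cX$ belongs to the envelope of every field. For $h\le h_*:=\min(1,(2a)^{-1/b})$, let $\mu_h$ give mass $ah^b$ to $x=he_2$ and the remaining mass to $0$. Each atom has mass at least $ah^b$, and a ball of radius $R\ge h$ centered at an atom has mass $1$. Hence $\mu_h\in\mathcal P(a,b)$. Below, $c_0$ is a small enough constant.\\

\noindent\textbf{The terms $N^{-1/(2+b)}$ and $n^{-1/b}$.} Take $I=\{1,\dots,D\}\setminus\{2\}$ and
\begin{equation}\label{eq:sine}
f_u(y)=c_0\sin(y_2)\,u .
\end{equation}
These fields belong to $\mathcal H$ and leave $y_2$ constant. So $v_0=0$, $g(z,t)=c_0t\sin(z_2)$ and $\omega\ge c_0h/2$. The left side of (A) is at most $CNh^{2+b}$. Thus (A) holds for $h=cN^{-1/(2+b)}$, and (B) holds for $h=h_*n^{-1/b}$.\\

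\noindent\textbf{The terms $N^{-\beta/(2\beta+3+b)}$ and $m^{-\beta}$.} Here we perturb a constant drift, as do \citet{SS} and \citet{Henneuse}. The term $m^{-\beta}$ also follows from Theorem 3.6 of the former. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(s)=s$ for $|s|\le1/2$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. With $v=M/2$ and $I=\{2,\dots,D\}$, put
\begin{equation}\label{eq:bump}
f_u(y)=ve_1+c_0h^\beta\psi'(y_1/h)\chi(y_2/h)\,u .
\end{equation}
These fields belong to $\mathcal H$ for all $h\le1$. The solution started at $0$ is $vte_1$. The solution started at $x$ is
\[
x+vte_1+c_0v^{-1}h^{\beta+1}\psi(vt/h)\,u,
\]
since the second coordinate of this curve stays above $h/2$. We have $\omega=c_0h^\beta$. At most $mh/(vT)$ of the times $t_j$ satisfy $vt_j\le h$, so
\begin{equation}\label{eq:psi}
\frac1m\sum_{j=1}^m\psi(vt_j/h)^2\le Ch .
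\end{equation}
The left side of (A) is thus at most $CNh^{2\beta+3+b}$, and (A) holds for $h=cN^{-1/(2\beta+3+b)}$. It also holds for $h=\min(h_*,vT)/m$, because $g$ then vanishes at all observation times. This proves the bound $c\rho$.\\

\noindent\textbf{The case $\beta=\beta^*$.} For $D=2$ the second bound follows from the first, so let $D\ge3$. We superpose perturbations at $K+1$ scales, each with its own coordinate. Put
\[
K=\min\left(\left\lfloor\frac{2D}3\right\rfloor-2,\ \left\lfloor\frac{\log_2N}{\beta(2+b)}\right\rfloor\right),\qquad\eta=c_1\big(N(K+1)\big)^{-\frac1{2+b}},\qquad\delta_k=\eta2^{k(\beta-1)}=\eta8^{k/b},
\]
with $c_1\le1$ small. Then $K+1\ge c\min(D,\ln(eN))$, and $2^k\delta_k\le c_1$ for $k\le K$.

Let $z_i=\sum_{k=i}^K\delta_ke_{k+2}$ for $0\le i\le K+1$, so that $z_{K+1}=0$. For $i<i'$ we have $\|z_i-z_{i'}\|\le Q\delta_{i'-1}$, with $Q=(1-8^{-2/b})^{-1/2}$. Let $\mu$ give mass $a(Q\delta_i)^b$ to $z_i$ for $i\le K$, and the rest to $0$. For small $c_1$, this rest is at least $1/2$.

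To check standardness, consider $B_2(z_i,R)$ and let $i'\ge i$ be the largest index of an atom in this ball. If $i'\le K$, then $R<Q\delta_{i'}$, and $z_{i'}$ alone has mass at least $aR^b$. If $i'=K+1$ and $R<Q\delta_K$, the ball has mass at least $1/2\ge aR^b$. If $R\ge Q\delta_K$, it has mass $1$. So $\mu\in\mathcal P(a,b)$.

Take $x=z_0$, $I=\{K+3,\dots,D\}$ and $f_u=ve_1+c_0Gu$, where
\[
G=\sum_{k=0}^KG_k,\qquad G_k(y)=2^{-k\beta}\psi'(2^ky_1)\sin(2^ky_{k+2}).
\]
We have $\|\nabla^rG_k\|\le C2^{k(r-\beta)}$ for $r\le q$, so the derivatives of $G$ of order less than $\beta$ are bounded by $C$. If $\beta$ is not an integer, then
\[
\|\nabla^{q-1}G(y)-\nabla^{q-1}G(y')\|\le C\sum_k2^{k(q-1-\beta)}\min(1,2^k\|y-y'\|)\le C\|y-y'\|^{\beta-q+1}.
\]
If $\beta=q$, then $q\ge2$ and we bound $\nabla^qG$ directly. The terms in which $\psi'$ is differentiated vanish unless $1/2\le2^k|y_1|\le1$, which holds for at most two values of $k$. The other terms form a diagonal $q$-linear form with bounded coefficients, whose norm is at most $C$ by the Cauchy--Schwarz inequality. In both cases $f_u\in\mathcal H$, with $c_0$ independent of $K$.

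Since $2^k\delta_k\le1$, we get $\omega=c_0G(z_0)\ge c_0(K+1)\eta/2$. The function $G$ does not depend on the coordinates in $I$, so the flows have the form required in Lemma \ref{lem:assouad}, with
\[
g(z_i,t)=\frac{c_0}v\sum_{k=i}^K2^{-k(\beta+1)}\sin(2^k\delta_k)\,\psi(2^kvt).
\]
By \eqref{eq:psi} and the triangle inequality, $(m^{-1}\sum_jg(z_i,t_j)^2)^{1/2}\le C\eta\sum_{k\ge i}8^{-k/2}\le C\eta8^{-i/2}$. The left side of (A) is therefore at most
\[
CN\sum_{i=0}^K\delta_i^b\eta^28^{-i}=CN(K+1)\eta^{2+b}=Cc_1^{2+b}.
\]
So (A) holds for small $c_1$, and the risk is at least $c(K+1)^{(b+1)/(2+b)}N^{-1/(2+b)}$. This proves Theorem \ref{thm:lower}.\qed\\

\noindent\textbf{Proof of Corollary \ref{cor:lip}.} The preimage of $B_2(\Psi(w),R)$ contains $B_2(w,R/2)\cap[0,1]^d$. Hence $\mu\in\mathcal P((2\sqrt d)^{-d},d)$, and Theorem \ref{thm:upper} gives the upper bound. For the lower bound, replace $\mu_h$ by the law given by
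\[
\Psi(w)=\big(0,\ (h-\|w\|)_+,\ w_1,\dots,w_d,\ 0,\dots,0\big).
\]
Its support contains $x=he_2$ and lies in $\{z_1=0,\ 0\le z_2\le h\}$, and $\mu\{z_2>0\}\le h^d$. Use the fields \eqref{eq:sine} and \eqref{eq:bump} with $I=\{3,\dots,D\}$. They leave $y_2$ constant, and give respectively
\[
g(z,t)=c_0t\sin(z_2),\qquad g(z,t)=c_0v^{-1}h^{\beta+1}\psi(vt/h)\chi(z_2/h).
\]
Both vanish when $z_2=0$. The same four choices of $h$, up to constants, satisfy (A) or (B).\qed

\section{Proof of technical lemmas}\label{sec:lemmas}
For a curve $u:[0,T]\to\R^D$, let $\|u\|_*=\sup_t\|u(t)\|+\sup_t\|u'(t)\|$. For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, let $[u]_\alpha$ be the $(\alpha-r)$-H\"older constant of $u^{(r)}$. We begin with two standard properties of polynomial fits.

\begin{lmm}\label{lem:proj}
Let $2^k(q+1)\le m$. The following hold with constants depending only on $q$ and $T$.
\begin{enumerate}
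\item[(i)] If $I$ is an interval of level $k$, $P$ is an $\R^D$-valued polynomial of degree at most $q$, and $r\in\{0,1\}$, then
\[
\sup_I\|P^{(r)}\|^2\le C\,\frac{2^{k(2r+1)}}m\sum_{t_j\in I}\|P(t_j)\|^2 .
\]
\item[(ii)] If $u$ is $C^1$ and $1\le\alpha\le q+1$, then $\|\Pi_ku-u\|_*\le C[u]_\alpha2^{-k(\alpha-1)}$.
\end{enumerate}
\end{lmm}

\begin{proof}
The number $m_I$ of times $t_j$ in $I$ lies between $m2^{-k-1}$ and $m2^{1-k}$. Let $g=\lfloor m_I/(q+1)\rfloor\ge cm2^{-k}$. These times contain $g$ disjoint arithmetic progressions of $q+1$ points with step $gT/m\ge c2^{-k}$. Lagrange interpolation on one progression bounds $\sup_I\|P^{(r)}\|^2$ by $C4^{kr}$ times the sum of $\|P(t_j)\|^2$ over that progression. Averaging over the progressions gives (i).

For (ii), let $P$ be the Taylor polynomial of $u$ of degree $\lceil\alpha\rceil-1$ at a point of $I$. On $I$ we have $\|(u-P)^{(r)}\|\le C[u]_\alpha2^{-k(\alpha-r)}$ and $\Pi_ku-u=\Pi_k(u-P)-(u-P)$. A least squares fit does not increase the sum of squares over $I$, so (i) applied to $\Pi_k(u-P)$ completes the proof.
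\end{proof}

The next lemma is the regularity property behind Step 1.

\begin{lmm}\label{lem:mixed}
For $f\in\mathcal H$, $z,z'\in\R^D$ and $2^k(q+1)\le m$,
\[
\|\Pi_ky_z-y_z\|_*\le C2^{-k\beta},\qquad\|\Pi_k(y_{z'}-y_z)\|_*\le C\|z'-z\|,\qquad\|\Delta_k(y_{z'}-y_z)\|_*\le C2^{-k(\beta-1)}\|z'-z\| .
\]
\end{lmm}

\begin{proof}
Put $u=y_{z'}-y_z$. Gr\"onwall's lemma gives $\|u\|_*\le C\|z'-z\|$. By Lemma \ref{lem:proj}(ii), it suffices to prove
\[
[y_z]_{\beta+1}\le C,\qquad[u]_\beta\le C\|z'-z\| .
\]
Both are immediate for $\beta=1$, so let $\beta>1$. For $1\le r<q$, the chain rule writes $y_z^{(r+1)}=(f\circ y_z)^{(r)}$ as a sum of terms $\nabla^if(y_z)[y_z^{(r_1)},\dots,y_z^{(r_i)}]$ with $r_1+\dots+r_i=r$. The number of terms depends only on $r$. By induction, $y_z',\dots,y_z^{(q)}$ are bounded by $C$. For $r=q-1$, every factor is bounded and $(\beta-q+1)$-H\"older in time with constant $C$. Hence $[y_z]_{\beta+1}\le C$.

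Next, $u$ solves the linear equation
\[
u'=Ju,\qquad J(t)=\int_0^1\nabla f\big(sy_{z'}(t)+(1-s)y_z(t)\big)\,ds .
\]
The same chain rule, applied to $\nabla f$, shows that $J,\dots,J^{(q-2)}$ are bounded by $C$ in operator norm and that $[J]_{\beta-1}\le C$. Leibniz's formula reads $u^{(r+1)}=\sum_i\binom riJ^{(i)}u^{(r-i)}$ for $r\le q-2$. By induction it bounds $u',\dots,u^{(q-1)}$ by $C\|z'-z\|$. For $r=q-2$ it then gives $[u]_\beta\le C\|z'-z\|$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:flow}.} Let $k_0$ be the largest $k\le K$ with $2^{k\theta}\le S$. Then $\delta_k=\eta$ for $k\le k_0$, and $\delta_k=\eta2^{k\theta}/S\ge\eta2^{(k-k_0-1)\theta}$ for $k>k_0$. By Chernoff's bound, $B_2(z,\delta_k)$ contains too few points with probability at most $\exp(-a_1\nu\delta_k^b/8)\le C(\nu\delta_k^b)^{-4/b}$. Summing over $k_0\le k\le K$ proves (i).

Let $u_k$ be the average of $y_{X_i}-y_z$ over the points $X_i\in B_2(z,\delta_k)$ of the batch. The conditional mean of $\hat\phi_{\cB,\eta}(z,\cdot)-y_z$ is
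\[
(\Pi_Ky_z-y_z)+\Pi_{k_0}u_0+\sum_{k>k_0}\Delta_ku_k .
\]
By Lemma \ref{lem:mixed}, its norm $\|\cdot\|_*$ is at most $C2^{-K\beta}+C\eta+C\eta S^{-1}\sum_k2^{k\gamma}\le C\eta$.

For the variance, we allow $\bar Y_k=\sum_iw_i^{(k)}Y_{i,\cdot}$ with any weights depending only on the initial values. Let $g_k\in\R^m$ represent the linear form $u\mapsto(\Delta_ku)^{(r)}(t)$. This form factors through the projection $\Delta_k$, so $g_k$ lies in its range, and the $g_k$ are mutually orthogonal. Lemma \ref{lem:proj}(i) gives $\|g_k\|^2\le C8^k/m$. The centered error is $\sigma\sum_{i,j}\big(\sum_kw_i^{(k)}g_k(j)\big)\varepsilon_{i,j}$. By orthogonality, its covariance is $s^2I_D$ with
\begin{equation}\label{eq:var}
s^2=\sigma^2\sum_{k=0}^K\|w^{(k)}\|^2\|g_k\|^2\le\frac{C\sigma^2}m\sum_{k=0}^K8^k\|w^{(k)}\|^2 .
\end{equation}
For uniform weights at a covered point, $\|w^{(k)}\|^2\le2/(a_1\nu\delta_k^b)$. Moreover
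\[
\sum_k8^k\delta_k^{-b}\le\eta^{-b}S^b\sum_k2^{k(3-b\theta)}=\eta^{-b}S^{b+1}.
\]
If $\beta>\beta^*$, then $S\le C$. If $\beta=\beta^*$, then $S=K+1$. If $\beta<\beta^*$, then $S^{b+1}\le C2^{K(b+3-b\beta)}\le C\eta^{b-(b+3)/\beta}$. In each case $\eta^{-b}S^{b+1}\le C\Gamma(\eta)$.\qed\\

\noindent\textbf{Proof of Lemma \ref{lem:critical}.} In this proof, constants may depend on $D$. The idea is to merge the $K+1$ levels into a bounded number of blocks, using signed weights. Define coverage with the radii $\delta_k=\eta2^{k(\beta-1)}=\eta8^{k/b}$, $0\le k\le K$. Part (i) of Lemma \ref{lem:flow} follows as before. Assume that $z$ is covered, and put $H=\eta^{1/\beta}$, so that $\delta_K\le H\le2^{-K}$.

For weights $w$ carried by the points of the batch in $B_2(z,H)$, consider the vector of moments
\[
\mathsf m(w)=\left(\sum_iw_i\left(\frac{X_i-z}H\right)^\lambda\right)_{1\le|\lambda|\le q-1}\in\R^P,
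\]
where $\lambda$ is a multi-index and $P=\binom{D+q-1}{q-1}-1$. Let $Q=2(P+2)$. For $k\le k'\le K$, call $[k,k']$ \emph{mergeable} if some such $w$ satisfies
\begin{equation}\label{eq:merge}
\sum_iw_i=1,\qquad\sum_i|w_i|\le Q,\qquad\|\mathsf m(w)\|_\infty\le\frac{Q\delta_k}H,\qquad\|w\|^2\le\frac{2Q^2}{a_1\nu\delta_{k'}^b}.
\end{equation}
The uniform weights $\bar w^{(k)}$ on $B_2(z,\delta_k)$ satisfy \eqref{eq:merge} with $k'=k$, even with $1$ in place of $Q$. Set $k_1=0$. Given $k_i$, let $k_{i+1}$ be the smallest $k\in(k_i,K]$ such that $[k_i,k]$ is not mergeable. If there is none, set $k_{i+1}=K+1$ and stop. The blocks $[k_i,k_{i+1}-1]$ are mergeable and partition $\{0,\dots,K\}$.

\emph{There are at most $P+1$ blocks.} Otherwise $k_1<\dots<k_{P+2}\le K$. Any $P+2$ points of $\R^P$ are affinely dependent, so there are numbers $\alpha_1,\dots,\alpha_{P+2}$ with
\[
\sum_i\alpha_i=0,\qquad\sum_i\alpha_i\,\mathsf m(\bar w^{(k_i)})=0,\qquad\max_i|\alpha_i|=1 .
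\]
The sums $\tau_j=\sum_{i>j}\alpha_i$ vanish for $j=0$ and $j=P+2$, and $\alpha_j=\tau_{j-1}-\tau_j$. So $|\tau_j|\ge1/2$ for some $1\le j\le P+1$. Let $w=\tau_j^{-1}\sum_{i>j}\alpha_i\bar w^{(k_i)}$. By the triangle inequality, $w$ satisfies the first, second and fourth conditions in \eqref{eq:merge}, with $k'=k_{j+1}$. Since
\[
\mathsf m(w)=-\tau_j^{-1}\sum_{i\le j}\alpha_i\,\mathsf m(\bar w^{(k_i)}),
\]
it satisfies the third with $k=k_j$. Thus $[k_j,k_{j+1}]$ is mergeable, a contradiction.

The modified estimator uses, at all levels of a block $[k,k']$, the weights $w$ of least Euclidean norm satisfying \eqref{eq:merge}. By \eqref{eq:var}, each block contributes at most $C\sigma^28^{k'}/(\nu m\delta_{k'}^b)=C\sigma^2\eta^{-b}/(\nu m)$ to $s^2$. This is the required variance bound.

For the mean, we need a Taylor expansion in the initial value. The flow of a $C^{q-1}$ field is $C^{q-1}$ in $z$, and its derivatives solve the differentiated equations \citep[Chapter V]{Hartman}. For $1\le r<q$, these have the form $\partial_t\nabla_z^r\phi=\nabla f(\phi)\nabla_z^r\phi+F_r$. Here $F_r$ is a sum of products of $\nabla^if(\phi)$, $i\le r$, and $\nabla_z^i\phi$, $i<r$. By induction, Gr\"onwall's lemma bounds all these derivatives. Applied to the difference of the equations at two initial values, it shows that they are Lipschitz in $z$ for $r<q-1$, and $(\beta-q+1)$-H\"older for $r=q-1$, uniformly in $t\le T$. The same then holds for $\partial_t\phi=f\circ\phi$. Hence there are curves $u_\lambda$ such that, for $\|\xi\|\le1$,
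\[
y_{z+H\xi}-y_z=\sum_{1\le|\lambda|\le q-1}\xi^\lambda u_\lambda+\mathrm{Rem}_\xi,\qquad\|\mathrm{Rem}_\xi\|_*\le CH^\beta=C\eta .
\]

Fix a block $[k,k']$ and put $\mathcal L=\Pi_{k'}-\Pi_{k-1}$. Lemma \ref{lem:proj}(ii) with $\alpha=1$ gives $\|\mathcal L\,\mathrm{Rem}_\xi\|_*\le CH^\beta$. Summing the last bound of Lemma \ref{lem:mixed} over the block gives $\|\mathcal L(y_{z+H\xi}-y_z)\|_*\le C2^{-k(\beta-1)}H$. As $H\le2^{-k}$, the polynomial $\xi\mapsto\sum_\lambda\xi^\lambda\mathcal Lu_\lambda$ is bounded by $C2^{-k(\beta-1)}H$ on the unit ball. Its coefficients are fixed linear combinations of finitely many of its values, so they obey the same bound up to a constant. By \eqref{eq:merge},
\[
\Big\|\mathcal L\sum_iw_i(y_{X_i}-y_z)\Big\|_*\le C2^{-k(\beta-1)}H\,\|\mathsf m(w)\|_\infty+C\eta\sum_i|w_i|\le C\eta .
\]
Summing over the blocks and adding $\|\Pi_Ky_z-y_z\|_*\le C\eta$ bounds the mean.\qed\\

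\noindent\textbf{Proof of Lemma \ref{lem:group}.} For $0\le s\le t$, the curves $\phi(z,t-s)$ and $\phi(z^\circ,t^\circ-s)$ are backward solutions that start within $2R$ of each other. They stay within $2e^{LT}R$. Therefore
\[
\mathcal E(s)=f(\phi(z,t-s))-\hat v(t^\circ-s)\quad\text{satisfies}\quad\|\mathcal E\|_{L^2[0,t]}\le C'R,\qquad C'=1+2Le^{LT}\sqrt T .
\]
For $0\le t'\le t$ we have $\phi(z,t-t')=z+\int_{t'}^tf(\phi(z,t-s))\,ds$, that is,
\begin{equation}\label{eq:transport}
\phi(z,t-t')+\int_0^{t'}\hat v(t^\circ-s)\,ds=p(\zeta)+\int_{t'}^t\mathcal E(s)\,ds .
\end{equation}
Taking $t'=0$ gives $\|p(\zeta)-x\|\le(1+C'\sqrt T)R$. For the second bound we may assume that $\zeta'=(z',t')$ has $t'\le t$. Then \eqref{eq:transport} reads
\[
\phi(z,t-t')-z'=p(\zeta)-p(\zeta')+\int_{t'}^t\mathcal E(s)\,ds .
\]
Let the two points on the left flow for time $t'$. Gr\"onwall's lemma and the Cauchy--Schwarz inequality give
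\[
\|\phi(\zeta)-\phi(\zeta')\|\le e^{LT}\left(\|p(\zeta)-p(\zeta')\|+C'R|t-t'|^{1/2}\right),
\]
as required.\qed

\section{Extension: adaptation and convergence in sup norm}\label{sec:sup}
If logarithmic factors are allowed, the radii can be chosen from the data and no sample splitting is needed. In this section the fits have a fixed degree $\bar q\ge\beta$ instead of $q$. Lemmas \ref{lem:proj} and \ref{lem:mixed} remain valid, with constants that also depend on $\bar q$. Put
\[
N'=\frac{nm}{\sigma^2(D+\ln(nm))},\qquad\rho_\infty=\max\left((N')^{-\frac1{2+\kappa}},\ \left(\frac{\ln n}n\right)^{\frac1b},\ m^{-\beta}\right).
\]

\begin{thm}\label{thm:sup}
Let $n\ge2$ and $m\ge\bar q+1$. There is an estimator $\tilde f$, depending only on the data and on $\bar q,\sigma,T$, with the following property. For all $\beta\in[1,\bar q]$, all $L,M,a,b>0$, all $f\in\mathcal H(\beta,L,M)$ and all $\mu\in\mathcal P(a,b)$, if $\rho_\infty\le c$, then with probability at least $1-2/n$,
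\[
\sup_{x\in\Env_f(\cX,T)}\|\tilde f(x)-f(x)\|\le\begin{cases}C\rho_\infty&\text{if }\beta\notin\{1,\beta^*\},\\ C\rho_\infty\ln m&\text{if }\beta\in\{1,\beta^*\}.\end{cases}
\]
\end{thm}

\begin{proof}
\emph{Construction.} Let $\bar K$ be the largest $k$ with $2^k(\bar q+1)\le m$. Fix $z\in\{X_1,\dots,X_n\}$ and $k\le\bar K$. For $1\le i\le n$, let $d_{k,i}$ be the image under $\Delta_k$ of the average of the $i$ noisy trajectories that start nearest to $z$. Let
\[
s_{k,i}=C_4\sigma\left(\frac{8^k(D+\ln(nm))}{im}\right)^{1/2},
\]
where $C_4$ depends only on $\bar q$ and $T$. For $k\ge1$, add the choice $d_{k,n+1}=0$, $s_{k,n+1}=0$. Following \citet{GL}, let $\hat\imath_k$ minimize $V_{k,i}+2s_{k,i}$, where
\[
V_{k,i}=\max_{i'\le i}\left(\|d_{k,i}-d_{k,i'}\|_*-2s_{k,i'}\right)_+ .
\]
Set $\tilde\phi(z,\cdot)=\sum_{k\le\bar K}d_{k,\hat\imath_k}$. Let $\hat\zeta$ minimize $\|\tilde\phi(z,t)-x\|$ over the initial values $z$ and the multiples $t\in[0,T]$ of $Tm^{-\bar q}$. Return $\tilde f(x)=\partial_t\tilde\phi(\hat\zeta)$.

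\emph{Oracle inequality.} Let $\bar\varepsilon$ be the average of $i$ noise sequences and $I$ an interval of level $k$. Then $i\sum_{t_j\in I}\|\Pi_k\bar\varepsilon(t_j)\|^2$ is chi-squared with $(\bar q+1)D$ degrees of freedom. There are at most $n^2m$ triples $(z,i,I)$. By a union bound and Lemma \ref{lem:proj}(i), for large enough $C_4$, the following holds with probability at least $1-1/n$: the centered part of every $d_{k,i}$ has norm $\|\cdot\|_*$ at most $s_{k,i}$.

Let $\mathsf b_{k,i}=\max_{i'\le i}\|\E[d_{k,i'}\mid X_1,\dots,X_n]-\Delta_ky_z\|_*$. On the above event, $V_{k,i}\le2\mathsf b_{k,i}$. The distance $\|d_{k,\hat\imath_k}-d_{k,i}\|_*$ is at most $V_{k,\hat\imath_k}+2s_{k,i}$ if $\hat\imath_k\ge i$, and at most $V_{k,i}+2s_{k,\hat\imath_k}$ otherwise. By the choice of $\hat\imath_k$, both bounds are at most $2V_{k,i}+4s_{k,i}$. Hence
\begin{equation}\label{eq:oracle}
\|d_{k,\hat\imath_k}-\Delta_ky_z\|_*\le5\min_i\,(\mathsf b_{k,i}+s_{k,i}).
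\end{equation}

\emph{Choice of $i$.} Let $\eta=A'\rho_\infty$ with $A'$ a large constant, and take $c=1/A'$, so that $\eta\le1$. Define $K\le\bar K$ and $\delta_k$ as in Step 1, except that $\delta_k=\eta8^{k/b}$ when $\beta=\beta^*$. By standardness, a maximal $\eta/2$-separated subset of $\cX$ has at most $C\eta^{-b}\le Cn$ points, and $K+1\le C\ln n$. Apply Chernoff's bound to the balls of radii $\delta_k/2$ around these points. For large $A'$, with probability at least $1-1/n$, every ball $B_2(z,\delta_k)$ with $z\in\cX$ and $k\le K$ contains at least $a_1n(\delta_k/2)^b/2$ initial values.

For $k\le K$, use \eqref{eq:oracle} with $i$ the number of initial values in $B_2(z,\delta_k)$. For $k>K$, use $i=n+1$, for which $\mathsf b_{k,n+1}\le C2^{-k\beta}$ by Lemma \ref{lem:mixed}. The same lemma then gives, for all initial values $z$,
\[
\|\tilde\phi(z,\cdot)-y_z\|_*\le\bar\eta:=C\eta+C\sum_{k\le K}2^{-k(\beta-1)}\delta_k+C\sum_{k\le K}\left(\frac{8^k}{N'\delta_k^b}\right)^{1/2}.
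\]
Suppose $\beta\ne\beta^*$. The first sum is at most $\eta+\eta\sum_{k\le K}2^{-k(\beta-1)}$. This is at most $C\eta$ if $\beta>1$, and $C\eta\ln m$ if $\beta=1$. As $\gamma\ne0$, the second sum is at most
\[
\left(\frac{\eta^{-b}S^b}{N'}\right)^{1/2}\sum_{k\le K}2^{k\gamma/2}\le C\left(\frac{\eta^{-b}S^{b+1}}{N'}\right)^{1/2}\le C\left(\frac{\eta^{-\kappa}}{N'}\right)^{1/2}\le C\eta .
\]
If $\beta=\beta^*$, each of the $K+1\le C\ln m$ terms of either sum is at most $\eta$. So $\bar\eta$ is of the announced order.

\emph{Conclusion.} Every point of $\cX$ is within $\delta_0=\eta$ of an initial value. For every $x$ in the envelope, the minimum that defines $\hat\zeta$ is thus at most $\bar\eta+e^{LT}\eta+MTm^{-\bar q}$. It follows that $\err(\hat\zeta)\le C\bar\eta$, and $\|\tilde f(x)-f(x)\|\le\bar\eta+L\err(\hat\zeta)\le C\bar\eta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Alpert(1993)]{Alpert} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24:246--262, 1993.
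\bibitem[Bertin and Klutchnikoff(2026)]{BK} K.~Bertin and N.~Klutchnikoff. A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359, 2026.
\bibitem[Bickel and Li(2007)]{BL} P.~J. Bickel and B.~Li. Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.}, 54:177--186, 2007.
\bibitem[Brunton et~al.(2016)]{Brunton} S.~L. Brunton, J.~L. Proctor and J.~N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci.}, 113:3932--3937, 2016.
\bibitem[Even-Dar et~al.(2006)]{EMM} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.}, 7:1079--1105, 2006.
\bibitem[Giles(2008)]{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.
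\bibitem[Goldenshluger and Lepski(2011)]{GL} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39:1608--1632, 2011.
\bibitem[Hartman(2002)]{Hartman} P.~Hartman. \emph{Ordinary Differential Equations}. SIAM, second edition, 2002.
\bibitem[Heinrich(2001)]{Heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179, pages 58--67, 2001.
\bibitem[Henneuse(2025)]{Henneuse} H.~Henneuse. On vector field reconstruction from noisy ODE in high ambient dimension. arXiv:2503.08355, 2025.
\bibitem[Lahouel et~al.(2024)]{Lahouel} K.~Lahouel, M.~Wells, V.~Rielly, E.~Lew, D.~Lovitz and B.~M. Jedynak. Learning nonparametric ordinary differential equations from noisy data. \emph{J. Comput. Phys.}, 507:112971, 2024.
\bibitem[Le~Cam(1973)]{LeCam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.
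\bibitem[Niyogi et~al.(2008)]{NSW} P.~Niyogi, S.~Smale and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.}, 39:419--441, 2008.
\bibitem[Ramsay and Hooker(2017)]{RH} J.~Ramsay and G.~Hooker. \emph{Dynamic Data Analysis}. Springer, 2017.
\bibitem[Sch\"otz(2026)]{Schotz} C.~Sch\"otz. Nonparametric estimation of ordinary differential equations: snake and stubble. \emph{Bernoulli}, 32:1880--1906, 2026.
\bibitem[Sch\"otz and Siebel(2024)]{SS} C.~Sch\"otz and M.~Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993, 2024.
\bibitem[Yi et~al.(2026)]{Yi} S.~Yi, S.~Balakrishnan and G.~Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014, 2026.
\bibitem[Yu(1997)]{Yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.
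\end{thebibliography}
\end{document}
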